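# Affine invariant particle swarms started at rest: $d+1$ particles are necessary and sufficient on smooth strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Bonyadi and Michalewicz sought a particle swarm optimizer that is at once independent of the coordinate system, locally convergent, and effective with few particles in many dimensions. Their algorithm is invariant under rotations, translations and uniform scalings. We study the same requirements for the full affine group, for swarms in $\mathbb R^d$ with zero initial velocities. With at most $d$ particles, every affine invariant algorithm is confined to a proper affine subspace and fails even on the sphere function. With at least $d+1$ particles in general position, their velocity rule can be made affine invariant and linearly convergent. It suffices to use stable coefficients, the fully informed topology, and a sufficiently wide Gaussian perturbation shaped by the personal bests. On every twice continuously differentiable strongly convex function, the expected time to reach error $\varepsilon$ is then at most $C\log(1/\varepsilon)+O(1)$, where $C$ does not depend on the function. Our bound on $C$ is at least exponential in $d$. A second, deterministic rule with exactly $d+1$ particles needs only $O(d^7\log(1/\varepsilon))$ evaluations, plus an explicit start-up cost, on every nondegenerate self-concordant function with a minimizer. Neither rule stores a matrix or a step size.

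**Keywords** Particle swarm optimizer · Affine invariance · Swarm size · Linear convergence · Self-concordance

## 1 Introduction

We consider particle swarm optimization (PSO) for the problem

$$\text{minimize } F(x),\qquad x\in\mathbb R^d,$$

where $F$ is known only through evaluations. The minimum value is denoted by $F^*$.

PSO was introduced by Kennedy and Eberhart (1995). Bonyadi and Michalewicz (2014) collected six of its weaknesses, among them dependence on the coordinate system, lack of local convergence, and poor behaviour with few particles or many variables. They asked whether one algorithm can be free of all six. Their proposal, LcRiPSO, passes each attractor through a random function $f$. Two conditions are placed on $f$: it should reach a whole neighbourhood of its argument, and it should commute with changes of coordinates.

Their abstract states the second condition for all affine maps. Their analysis and their example concern similarities, that is, orthogonal maps, translations and uniform scalings. The difference matters. Similarity invariance makes the orientation of a narrow valley irrelevant, but the valley remains narrow. Affine invariance makes all positive definite quadratics equivalent. It underlies the convergence theory of Newton's method, in which no condition number appears.

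This paper determines when the affine version of their programme can be carried out on smooth convex functions. For a swarm of $n$ particles started at rest, we prove three results.

1. If $n\le d$, no affine invariant algorithm converges from a random start, even on the sphere function (Theorem 1).
2. If $n\ge d+1$, the fully informed LcRiPSO rule, with stable coefficients and a sufficiently wide affine invariant Gaussian $f$, converges linearly on every $C^2$ strongly convex function. The bound on its asymptotic cost per digit is the same for all these functions (Theorem 2).
3. If $n=d+1$, a deterministic rule achieves a cost per digit that is polynomial in $d$, uniformly over nondegenerate self-concordant functions with a minimizer (Theorem 3).

The first result is a short symmetry argument. The other two must overcome the possibility that the personal bests flatten against a hyperplane and stall there. An affine invariant rule cannot detect this, since all simplices are affinely equivalent. Nor can it freely repair the swarm, since a personal best may only be replaced by a better point. We show that improving moves restore the volume of the swarm faster than they destroy it. To our knowledge, these are the first convergence rates for a PSO that are free of the condition number.

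Section 2 gives the background. Section 3 states the requirements and the conflict between them. Section 4 presents the two rules, Sect. 5 compares them with earlier methods, and Sect. 6 concludes. The proofs are in three appendices.

## 2 Background

### 2.1 Basics of PSO

Particle $i$ has a position $x_t^i$, a velocity $v_t^i$ and a personal best $p_t^i$, with $p_0^i=x_0^i$. Once a velocity rule has produced $v_{t+1}^i$,

$$x_{t+1}^i=x_t^i+v_{t+1}^i,\qquad p_{t+1}^i=\begin{cases}x_{t+1}^i&\text{if }F(x_{t+1}^i)<F(p_t^i),\\ p_t^i&\text{otherwise.}\end{cases}\tag{1}$$

In the first case we say that the new position is *accepted*. The best of the personal bests is $g_t$, and its owner is the *leader*. The general rule of Bonyadi and Michalewicz (2014, Eq. 12b) is

$$v_{t+1}^i=\omega v_t^i+\sum_{k\in T^i}\varphi_k\,r_{kt}^i\,\bigl(f_{kt}^i(p_t^k)-x_t^i\bigr).\tag{2}$$

The $r_{kt}^i$ are independent scalars, uniform on $[0,1]$, and $T^i$ is the set of informants of particle $i$. The choice $T^i=\{1,\dots,n\}$ gives a fully informed swarm (Mendes et al. 2004).

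### 2.2 Role of the perturbation

If $f$ is the identity, (2) commutes with every affine map, but the trajectories of the particles tend to collapse onto lines (Wilke et al. 2007). LcRiPSO restores diversity with an isotropic Gaussian $f$. This introduces a fixed Euclidean metric, so only similarity invariance survives.

A Gaussian shaped by the swarm keeps affine invariance. However, it then no longer suffices to know that nearby points are reached with positive probability, because these probabilities may tend to zero as the swarm flattens. We therefore do not rely on the convergence theorem of Bonyadi and Michalewicz.

### 2.3 Some related methods

Van den Bergh and Engelbrecht (2010) and Schmitt and Wanka (2013) obtain local convergence by adding random moves in fixed coordinates. Schmitt (2015) proves a linear rate for standard PSO on unimodal functions of one variable. Convergence to non-optimal points is studied by Lehre and Witt (2013) and Raß et al. (2015). Huang et al. (2023) and Borghi et al. (2026) prove convergence to a neighbourhood of a minimizer for regularized models, using mean-field limits. Hansen et al. (2011) document experimentally the sensitivity of PSO to ill-conditioned, non-separable problems.

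The method of Nelder and Mead (1965) is affine invariant and keeps $d+1$ points, but it can converge to a non-stationary point of a smooth strictly convex function (McKinnon 1998). Torczon (1991) obtains convergence by fixing the shape of the simplex, which gives up adaptation to the function. Derivative-free rates without a condition number are known for methods that store a matrix or a localization set and may use evaluations freely (Nemirovski and Yudin 1983; Protasov 1996; Stich et al. 2016).

Several ingredients below come from earlier work. Gaussian proposals shaped by an ensemble are used for sampling by Goodman and Weare (2010). A very wide proposal imitates pure adaptive search (Zabinsky and Smith 1992). Increasing a determinant in order to obtain conjugate directions goes back to Powell (1964), and enlarging a simplex inside a convex body goes back to Lenstra (1983).

## 3 Some issues in affine invariant PSO

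### 3.1 Affine invariance

By a *swarm algorithm* we mean any measurable, possibly randomized, rule that chooses the next $n$ positions from the initial swarm, the earlier positions and their objective values. Its memory is unrestricted.

The algorithm is *affine invariant* if the following holds for every invertible affine map $\mathcal A$. The run on $F\circ\mathcal A^{-1}$ from the image of an initial swarm has the same law as the image of the run on $F$. Velocities are transformed by the linear part of $\mathcal A$.

### 3.2 Swarm size

Populations smaller than the dimension are known to cause difficulties for particular algorithms (Chen et al. 2015). Under affine invariance, no design avoids them.

**Theorem 1** *Let $L$ be the affine hull of the points $x_0^i$ and $x_0^i+v_0^i$, $1\le i\le n$. An affine invariant swarm algorithm almost surely never leaves $L$. In particular, it is confined to a proper affine subspace if $2n\le d$, or if the initial velocities are zero and $n\le d$.*

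The proof is in Appendix 1.

### 3.3 Convergence and problem scale

Write

$$E_t=\max_iF(p_t^i)-F^*,\qquad K_t=\{x:F(x)\le F^*+E_t\},\qquad T_\varepsilon=\min\{t:E_t\le\varepsilon\},$$

where $0<\varepsilon\le E_0$. Thus $T_\varepsilon$ is the time at which *all* personal bests have error at most $\varepsilon$. Let $\Delta_t$ be a simplex of largest volume with vertices among the personal bests.

A start is *admissible* if the velocities are zero, the positions affinely span $\mathbb R^d$, their objective values are finite, and the two best values differ by some $u_0>0$. Its quality is measured by

$$H_0=\log\frac{\operatorname{vol}K_0}{\operatorname{vol}\Delta_0}+\log\frac{E_0}{u_0}.\tag{3}$$

This number is affine invariant. For a quadratic with condition number $\chi$ and minimizer $x^*$, the set $K_0$ lies in a ball of radius $\sqrt\chi\,\max_i|x_0^i-x^*|$. So conditioning contributes at most $\frac d2\log\chi$ to the volume term. In the bounds below this is paid once and does not multiply $\log(1/\varepsilon)$.

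## 4 Proposed methods

Both rules use objective values only through comparisons. Their behaviour is therefore unchanged if $F$ is composed with a strictly increasing function.

### 4.1 A Gaussian velocity rule

Let $\bar p$ be the mean of the personal bests, and put

$$S=\sum_i(p^i-\bar p)(p^i-\bar p)^{\mathsf T},\qquad |y|_S^2=y^{\mathsf T}S^{-1}y,\qquad Z^2=\sum_i\bigl(|x^i-\bar p|_S^2+|v^i|_S^2\bigr).$$

The *Gaussian rule* is (2) with $T^i=\{1,\dots,n\}$, $\varphi_k=\varphi/n$, and independent perturbations

$$f(y)\sim N(y,\sigma^2S),\qquad \sigma=l+\theta Z.\tag{4}$$

Here $l\ge1$ and $\theta>0$ are constants, and $S$ and $Z$ are computed from the current swarm. An affine map with linear part $A$ sends $S$ to $ASA^{\mathsf T}$ and leaves $\sigma$ unchanged. Hence $f$ has full support and commutes in law with every invertible affine map applied to the swarm.

The *logarithmic length* of a set $J\subset(0,\infty)$ is $\int_Jdt/t$. Let $F:\mathbb R^d\to\mathbb R$ be convex with compact sublevel sets. We call $F$ *$(\kappa,\alpha)$-regular* if, for all $p,e\in\mathbb R^d$, $u>0$ and $0<\tau\le\frac12$, the set

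$$\{t>0:\ |F(p+te)-F(p)+u|\le\tau u\}\tag{5}$$

has logarithmic length at most $\kappa\tau^\alpha$. This property is affine invariant. Lemma 1 shows that all positive definite quadratics are $(20,\frac12)$-regular. It also shows that convex polynomials with compact sublevel sets are regular, with constants depending only on the degree.

**Theorem 2** *Let $n\ge d+1$, $0\le\omega<1$ and $0<\varphi<24(1-\omega^2)/(7-5\omega)$. Fix $\theta>0$ sufficiently small in terms of $d,n,\omega,\varphi$, and run the Gaussian rule from an admissible start.*

*(a) For all $\kappa,\alpha>0$ there are $l_0$ and $C$, depending only on $d,n,\omega,\varphi,\theta,\kappa,\alpha$, such that for $l\ge l_0$ and every $(\kappa,\alpha)$-regular $F$,*

$$\mathbb E\,T_\varepsilon\le C\,l^d\bigl(1+H_0+\log(E_0/\varepsilon)\bigr).$$

*(b) There are $l_0$ and $C$, depending only on $d,n,\omega,\varphi,\theta$, such that for $l\ge l_0$ and every $F\in C^2(\mathbb R^d)$ with positive definite Hessian and a minimizer,*

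$$\mathbb E\,T_\varepsilon\le C\,l^d\log(E_0/\varepsilon)+C'.$$

*Here $C'$ may depend on $F$, the parameters and the start, but not on $\varepsilon$.*

*In both cases $E_t\to0$ almost surely.*

The condition on $\varphi$ is the second-order stability region of Poli (2009). It contains the coefficients used for LcRiPSO, namely $\omega=0.7298$ and total acceleration $\varphi=2\cdot1.4962$. The proof is in Appendix 2.

**Corollary** *Let the initial velocities be zero and let the initial positions have a joint density. An affine invariant swarm algorithm that converges almost surely on every $C^2$ strongly convex function exists if and only if $n\ge d+1$.*

Indeed, for $n\le d$ the subspace in Theorem 1 almost surely misses the minimizer. For $n\ge d+1$ the start is almost surely admissible.

### 4.2 A rule with polynomial cost

The factor $l^d$ arises because most samples from (4) are rejected. The next rule shows that affine invariance does not force an exponential cost, even at the smallest swarm size.

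Let $n=d+1$, $\delta=c_1/d$ and $\eta=c_2\delta^3$, where $c_1,c_2>0$ are sufficiently small absolute constants. A particle *tries* a point by moving there, after which (1) is applied. Particles move one at a time.

The rule works in rounds. At the start of a round, let $g$ be the leader's personal best. Number the other particles from best to worst, and put $y_j=p^j-g$ for $1\le j\le d$. These vectors are held fixed during the round. The following moves are attempted in order, and the round ends with the first that succeeds.

**Move 1.** The leader tries all the points $g\pm\delta y_j$. If any is accepted, it also tries all the points $g\pm\frac12\delta y_j$, and the move succeeds.

**Move 2.** For $i=1,\dots,d$, particle $i$ considers first the direction $z=-y_i$, and then the directions $z=y_i\pm\delta y_j$ with $j<i$. For each direction it tries $g+tz$ as $t$ decreases from $1+3\delta$ to $1+\delta^2$ in $\lceil3\delta/\eta\rceil$ equal steps. The move succeeds, and stops, at the first accepted point.

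**Move 3.** The worst particle tries $g+\frac12y_d$.

We call this the *sweep rule*. In Move 2 a particle is thrown outwards and falls slowly back towards the leader. Near the minimizer, it is accepted just inside its own level set, so the simplex gains volume while the particle's objective value hardly changes.

Every trial point is an affine combination of personal bests, so the rule is affine invariant. Apart from the swarm, it needs only $O(\log(d+1))$ bits for counters. During Move 1 the old $g$ can be recovered from the index of the last accepted trial.

We call $F$ *nondegenerate self-concordant* if it is $C^3$ on an open convex domain, tends to $+\infty$ at the boundary, has positive definite Hessian, and satisfies $|F'''|\le2(F'')^{3/2}$ along every line (Nesterov 2004). Outside the domain $F=+\infty$. Positive definite quadratics and logarithmic barriers of polytopes are examples.

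**Theorem 3** *Let $F$ be nondegenerate self-concordant with a minimizer. From an admissible start with $n=d+1$, the sweep rule brings all personal bests to error at most $\varepsilon$ within*

$$C\,d^7\bigl(1+H_0+\log(E_0/\varepsilon)\bigr)+C\,d^{13}E_0$$

*trials, where $C$ is an absolute constant. For a quadratic the last term can be omitted.*

The proof is in Appendix 3. As in the theory of Newton's method, the initial error appears linearly and no condition number appears.

## 5 Comparisons

Table 1 compares the two rules with the closest earlier methods. No experiments are reported.

**Table 1** Invariance and convergence of some comparison-based methods

| Method | Invariance | Points | Behaviour on smooth convex functions |
|---|---|---|---|
| LcRiPSO, isotropic $f$ | Similarities | $n\ge2$ | No rate given by its authors |
| (1+1) evolution strategy (Morinaga et al. 2022) | Similarities | 1 | Cost $O(d\chi)$ per digit at condition number $\chi$ |
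| Nelder–Mead | Affine | $d+1$ | Can stall |
| Torczon (1991) | Affine | $d+1$ | Converges, with fixed simplex shape |
| Any swarm started at rest | Affine | $n\le d$ | Confined to a subspace |
| Gaussian rule, large $l$ | Affine | $n\ge d+1$ | Cost per digit free of $\chi$ (Theorem 2) |
| Sweep rule | Affine | $d+1$ | Cost $O(d^7)$ per digit (Theorem 3) |

The localization methods cited in Sect. 2.3 cover all convex functions, and some have much smaller exponents. What Theorems 2 and 3 add is that the personal bests alone, updated by (1), can acquire and maintain the geometry of the function.

## 6 Conclusion and future work

Full affine invariance is incompatible with convergence for small swarms. For swarms started at rest on smooth strongly convex functions, the conflict ends at exactly $d+1$ particles. From that size on, a suitable instance of the LcRiPSO rule converges linearly at a rate free of the condition number. On nondegenerate self-concordant functions, the sweep rule does so at polynomial cost.

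Neither rule is offered as a practical optimizer. The Gaussian rule needs a large $l$, and the sweep rule is closer to a direct search than to a conventional swarm. Nonconvex functions and general nonsmooth convex functions are not covered. It remains open whether a rule of the form (2) attains a polynomial cost with $d+1$ particles. Another open question is whether nonzero initial velocities allow $n$ close to $d/2$ without additional storage.

## Appendix 1

*Proof of Theorem 1.* Suppose $L\ne\mathbb R^d$. Let $\mathcal A$ fix $L$ pointwise and double the component orthogonal to $L$. It leaves the initial swarm unchanged. Let $D$ be the largest distance of a particle from $L$ at the first time any particle is outside $L$, with $D=0$ if there is no such time.

The functions $F$ and $F\circ\mathcal A^{-1}$ agree on $L$. With the same random choices, the two runs therefore have the same positions up to and including the first exit. So $D$ has the same law in both runs. By affine invariance, its law in the second run is that of $2D$ in the first. A finite nonnegative random variable with the same law as its double vanishes almost surely. □

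## Appendix 2

This appendix proves Theorem 2.

**Lemma 1** *Let $\phi(0)=0$, and let $\phi''$ be continuous and positive with $\sup\phi''\le\chi\inf\phi''$. For $u>0$ and $0<\tau\le\frac12$, the set $J=\{t>0:|\phi(t)+u|\le\tau u\}$ has logarithmic length at most $20\sqrt{\chi\tau}$. If instead $\phi$ is a polynomial of degree at most $k$ with $\phi(0)=0$, the bound is $C_k\tau^{1/k}$.*

*Proof* Rescale so that $1\le\phi''\le\chi$. We may assume $a=-\phi'(0)>0$, since otherwise $J$ is empty. Put $D=-\min\phi\ge a^2/(2\chi)$. On $J$ we have $t\ge u/(2a)$, and everywhere $|\phi'|\ge\sqrt{2(\phi+D)}$.

Integrate over the two monotone branches of $\phi$. The length of $J$ is at most $4\tau u/\sqrt D$ if $D\ge3u$, and at most $4\sqrt{\tau u}$ otherwise. Multiplying by $2a/u$ gives at most $8\sqrt{2\chi}\,\tau$ and $8\sqrt{6\chi\tau}$, respectively.

For a polynomial, write $(\phi(t)+u)/u=\prod_j(1-t/z_j)$. If $t\in J$, then $|1-t/|z_j||\le\tau^{1/k}$ for some $j$. Each such interval has logarithmic length at most $C_k\tau^{1/k}$. □

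The first bound also applies on an interval $[0,b]$, by extending $\phi$ with constant second derivative.

From now on we condition on the current swarm. The new positions are $\hat x^i$, and a prime denotes any other quantity after the step. Let $F_{\max}$ be the value of the worst personal best $p^w$. Positive constants $c,C$ may depend on $d,n,\omega,\varphi,\theta,\kappa,\alpha$, but not on $l$, $F$, $\varepsilon$ or the swarm.

Choose coordinates in which $\bar p=0$ and $\sigma^2S=I$, so that $|y|_S=\sigma|y|$. Let $B$ be the closed unit ball, and put

$$\pi=\operatorname{vol}(K\cap B).$$

All personal bests lie in $K\cap B$, and so does $0$.

Let $\lambda_j$ be the barycentric coordinates of $\Delta$, and $\lambda_j^0$ their linear parts. Maximality of $\Delta$ gives $|\lambda_j(p^k)|\le1$. Also, $|y|_S$ is the least Euclidean norm of a vector $(a_k)$ with $y=\sum a_kp^k$ and $\sum a_k=0$. Hence

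$$c|y|_S\le\max_j|\lambda_j^0(y)|\le C|y|_S.\tag{6}$$

So $\Delta$ contains a ball of $S$-radius $c$, and $\pi\ge c\sigma^{-d}$.

**Lemma 2** *The $\hat x^i$ are independent. Their densities are at most $Ce^{-2|y|}$ everywhere and at least $c$ on $B$. Moreover, for $p\in K\cap B$:*

*(a) $P(\hat x^i\in K)\le C\pi$.*

*(b) If $D\subset K$ has logarithmic length at most $\gamma$ on every ray from $p$, then $P(\hat x^i\in D)\le C\gamma\pi$. If $D$ is also disjoint from $\Lambda B$, the bound is $Ce^{-\Lambda}\gamma\pi$.*

*(c) $F(\hat x^i)\le\frac12(F(p)+F_{\max})$ with probability at least $c\pi$.*

*Proof* Given $r=(r_1,\dots,r_n)$, the point $\hat x^i$ is Gaussian with covariance $\rho^2I$, where $\rho=\varphi|r|/n\le\varphi$. Its mean is bounded by $C$, because $|x^i|,|v^i|\le1/\theta$. Since $n>d$, we have $\mathbb E\rho^{-d}<\infty$, which gives the upper bound on the density. Restricting to $r\in[\frac12,1]^n$ gives the lower bound.

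By convexity, $\operatorname{vol}(K\cap tB)\le t^d\pi$ for $t\ge1$. Therefore $\int_Ke^{-|y-p|}dy\le C\pi$, and (a) follows.

If a ray from $p$ leaves $K$ at distance $b$, then

$$t^de^{-t}\le d\int_0^bs^{d-1}e^{-s}ds\qquad(0<t\le b).$$

Polar integration gives $\int_De^{-|y-p|}dy\le d\gamma\int_Ke^{-|y-p|}dy$. This proves (b), the spare factor $e^{-|y|}$ in the density bound giving its second part.

For (c), consider the set $p+\frac12\bigl((K\cap B)-p\bigr)$, which lies in $B$ and has volume $2^{-d}\pi$. □

Let $u$ be the difference between the two best personal best values, and define

$$U=\sum_i\bigl(F(p^i)-F(g)\bigr),\qquad R=U/u\ge1.$$

When $R$ is moderate, all particles other than the leader have comparable chances of acceptance. The next lemma shows that a large $R$ tends to fall, whatever the shape of the swarm.

**Lemma 3** *If $F$ is $(\kappa,\alpha)$-regular, then $\mathbb E\log(R'/R)\le\pi\,(CR^{-\alpha}-c)$.*

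*Proof* Let $\mathcal N$ be the event that at least one of the two best personal bests after the step is new. Outside $\mathcal N$ the two best values are unchanged, so $R'\le R$.

On $\mathcal N$, denote the two best values, in either order, by $b=F(\hat x^i)$ and $a$. Here $a$ is an old value or equals $F(\hat x^j)$ with $j\ne i$. Then

$$R'\le n\Bigl(1+\frac{F_{\max}-a}{|a-b|}\Bigr).$$

If $R'>s\ge3n$, it follows that $a<F_{\max}$ and $|F(\hat x^i)-a|\le\tau(F_{\max}-a)$, where $\tau=n/(s-n)$.

Each of the at most $2n$ candidates for $a$ is independent of $\hat x^i$. Apply regularity and Lemma 2(b) on the rays from $p^w$, and sum over $i$ and the candidates. This gives

$$P(\mathcal N,\ R'>s)\le C\pi s^{-\alpha}.\tag{7}$$

By Lemma 2(a), the same bound holds for $0<s<3n$. Integrating, we get $\mathbb E\log^+(R'/R)\le C\pi R^{-\alpha}$.

By Lemma 2(c) with $p=g$, the worst particle improves by at least $U/(2n)$ with probability at least $c\pi$. In that case $R'\le(1-\frac1{2n})R$, unless $\mathcal N$ occurs and $R'>R/2$. By (7), this exception has probability at most $C\pi R^{-\alpha}$. □

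The flatness of the swarm relative to its level set is measured by

$$A=\log(\operatorname{vol}K/\operatorname{vol}\Delta)\ge0.$$

**Lemma 4** *For convex $F$ with compact sublevel sets,*

$$\mathbb E(A'-A)\le\pi\Bigl(C-cR^{-d}\log^+(cl/R)\,\mathbf 1\{K\not\subset B\}\Bigr).$$

*Proof* The volume of $K$ cannot increase. Go through the vertices of $\Delta$ in any order fixed in advance, replacing $p^j$ by $\hat x^j$ if it is accepted. The final simplex has volume at most $\operatorname{vol}\Delta'$.

A replacement multiplies the volume by $|\ell_j(\hat x^j)|$. Here $\ell_j$ is an affine function, determined by the earlier replacements, with $\ell_j(p^j)=1$. For $\tau\le\frac12$, the set $\{|\ell_j|\le\tau\}$ has logarithmic length at most $3\tau$ on each ray from $p^j$. Lemma 2 gives

$$P\bigl(\hat x^j\in K,\ |\ell_j(\hat x^j)|\le\tau\bigr)\le C\pi\tau\qquad(0<\tau\le1).$$

So the negative parts of the changes in log-volume have total expectation at most $C\pi$.

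Now suppose $K\not\subset B$, and take $z\in K$ with $|z|=1$. The numbers $\lambda_j^0(z)$ sum to zero, so by (6) at least two have modulus at least $c\sigma$. One of these belongs to a particle $i$ other than the leader. Put this vertex first in the order, so that $\ell_i=\lambda_i$.

On the set

$$D=g+\frac{(K\cap B)-g}{2R}$$

convexity gives $F\le F(g)+u/2$. Thus particle $i$ accepts every point of $D$. The function $\lambda_i$ varies on $D$ by at least $cl/R$. Let $z_1$ maximize $|\lambda_i|$ on $D$. Then $|\lambda_i|\ge\frac12|\lambda_i(z_1)|\ge cl/R$ throughout $z_1+\frac14(D-z_1)$. This subset of $B$ has volume $(8R)^{-d}\pi$, and the lower bound on the density yields the stated gain. □

These two proofs also show that $S$ remains invertible and $R$ remains finite almost surely. It remains to control $\sigma$.

Consider the scalar recursion $v'=\omega v-\Phi y$, $y'=y+v'$ with $\Phi=\frac\varphi2(r_1+r_2)$. In the region assumed in Theorem 2, its second moments decay geometrically (Poli 2009). Summing them over time gives a positive definite quadratic form $Q$ and a number $q<1$ with

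$$\mathbb E\,Q(y',v')\le q^2Q(y,v).$$

The same inequality holds for $\Phi=\frac\varphi n\sum_kr_k$, which has the same mean and no larger variance. Extend $Q$ to pairs of vectors using the $S$-inner product, and put

$$Y^2=\sum_iQ(x^i-\bar p,v^i),\qquad G=\log(1+Y/l).$$

The quantities $Y$ and $Z$ are comparable, with constants depending only on $\omega$ and $\varphi$.

**Lemma 5** *If $\theta$ is sufficiently small, then $\mathbb E(G'-G)\le-c+Cl^d\pi$.*

*Proof* Let $\tilde Y$ be computed from the new positions and velocities, but with the old $\bar p$ and $S$. Minkowski's inequality gives $\mathbb E\tilde Y\le qY+C_0\sigma$, where $C_0$ does not depend on $\theta$. For small $\theta$ we therefore have

$$\mathbb E\tilde Y\le\tfrac{1+q}2\,Y+C_0l.$$

By Jensen's inequality, $\mathbb E\log(1+\tilde Y/l)-G$ is always at most $C$, and is at most $-c$ if $Y/l$ exceeds a suitable constant. Below that constant, $\sigma\le Cl$ and hence $l^d\pi\ge c$. So in every state

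$$\mathbb E\log(1+\tilde Y/l)-G\le-c+Cl^d\pi.\tag{8}$$

If no point is accepted, $Y'=\tilde Y$. Otherwise $Y'\le CN(1+\tilde Y)$, where $N=\sup_{y\ne0}|y|_{S'}/|y|_S$. We claim that $\mathbb E(\log^+N)^2\le C$.

Fix a set $I$ of vertices of $\Delta$, and replace these by their new positions. List the unchanged vertices first. Form the matrix of edges from the first vertex, in $S$-orthonormal coordinates, and divide by $\sigma$ the edges that end in $I$. The columns have norm at most $CX$, where $X=1+\max_i|\hat x^i|$.

The absolute determinant is the product of the successive heights of the columns. By (6), heights of unchanged vertices are at least $c$. By independence and the density bound, each other height is below $\tau$ with probability at most $C\tau$. So, except with probability $C\tau$, the least singular value is at least $c(\tau/X)^d$. Undoing the division by $\sigma\ge1$ cannot decrease it.

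A union bound over $I$ gives $P\bigl(N>C(X/\tau)^d\bigr)\le C\tau$ for $0<\tau\le1$. Since $X$ has exponential tails, the claim follows.

Some point is accepted with probability at most $C\pi$. By the Cauchy–Schwarz inequality, passing from $\tilde Y$ to $Y'$ adds at most $C\sqrt\pi$ to (8). This is at most $c/2+C\pi$, with a larger $C$ and the $c$ of (8). □

*Proof of Theorem 2(a).* Put $W=\sum_i(F(p^i)-F^*)$ and $V=\log(1+W/\varepsilon)$. Both are nonincreasing, and $W>\varepsilon$ before time $T_\varepsilon$.

If $K\subset B$, apply Lemma 2(c) to the worst particle, with $p$ a minimizer. With probability at least $c\pi$, $W$ falls by at least $W/(2n)$. So $\mathbb E(V'-V)\le-c\pi$ in this case. Define

$$\Psi=A+\beta\log R+\beta'V\ge0,$$

and choose the constants in the following order.

1. Choose $R_0$ so that the bound in Lemma 3 is at most $-c\pi/2$ for $R\ge R_0$.
2. Choose $\beta$ so that $\mathbb E(\Psi'-\Psi)\le-\pi$ whenever $R\ge R_0$.
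3. Choose $\beta'$ so that the same holds whenever $K\subset B$.
4. Choose $l_0$ so that, by the gain in Lemma 4, it also holds when $R<R_0$, $K\not\subset B$ and $l\ge l_0$.

Thus $\mathbb E(\Psi'-\Psi)\le-\pi$ in every state before $T_\varepsilon$. By Lemma 5, the nonnegative process $G+Cl^d\Psi$ then decreases in expectation by at least $c$ per step. Summing up to $T_\varepsilon\wedge t$ and letting $t\to\infty$ gives

$$c\,\mathbb E\,T_\varepsilon\le G_0+Cl^d\Psi_0.$$

At the start, $G\le C$, $W\le nE_0$ and $R\le nE_0/u_0$. This proves (a).

*Proof of Theorem 2(b).* The set $K_0$ is compact. Choose $\chi\ge1$ so that $\nabla^2F(x)\preceq\chi\nabla^2F(y)$ for all $x,y\in K_0$. Choose $\zeta>0$ so that this holds with $\chi=2$ whenever $x$ and $y$ are at distance at most $\zeta$. Distances in this proof refer to the original coordinates.

Put $\Lambda=1+\log\chi$. Call a state *narrow* if $K\cap B$ has diameter at most $\zeta/\Lambda$.

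In a narrow state, $K\cap\Lambda B$ has diameter at most $\zeta$. Split each set (5) used in Lemma 3 into its parts inside and outside $\Lambda B$. By Lemmas 1 and 2(b), their total probability is at most

$$C\pi\sqrt\tau\,\bigl(1+e^{-\Lambda}\sqrt\chi\bigr)\le2C\pi\sqrt\tau.$$

So Lemma 3 holds in narrow states with $\alpha=\frac12$ and constants independent of $F$. Choose $\beta,\beta',l_0$ for these constants.

In any other state, Lemma 3 holds with constants depending on $F$, so $\mathbb E(\Psi'-\Psi)\le C_F\pi$. But now $K\cap B$ contains two points at distance more than $\zeta/\Lambda$. By strong convexity on $K_0$, their midpoint has value at most $F_{\max}-c_F$. Lemma 2(c) gives $\mathbb E(W'-W)\le-c_F'\pi$ for some $c_F'>0$.

Adding a sufficiently large multiple of $W$ to $\Psi$ therefore restores the drift $-\pi$ in all states. The added term does not depend on $\varepsilon$, and the proof ends as in (a).

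In both parts, each $T_\varepsilon$ is almost surely finite and $E_t$ is nonincreasing. Hence $E_t\to0$ almost surely. □

## Appendix 3

This appendix proves Theorem 3. All constants are absolute, and $\delta\le\frac1{10}$. At the start of a round write

$$\phi(y)=F(g+y)-F(g),\qquad b(y)=\nabla F(g)^{\mathsf T}y,\qquad u_j=\phi(y_j).$$

The numbers $0\le u_1\le\dots\le u_d$ are the *gaps*. Let $\|y\|_x^2=y^{\mathsf T}\nabla^2F(x)y$. Norms and inner products without a subscript are taken at $g$.

With $\psi(s)=s-\log(1+s)$, we use the following standard consequences of self-concordance (Nesterov 2004, Sect. 4.1). They hold at every base point of the domain.

$$\phi(y)\ge b(y)+\psi(\|y\|),\tag{9}$$

$$\bigl|\phi(y)-b(y)-\tfrac12\|y\|^2\bigr|\le\|y\|^3\quad\text{if }\|y\|\le\tfrac12,\tag{10}$$

$$\|y\|_{g+y}\ge\frac{\|y\|}{1+\|y\|}\quad\text{if }F(g+y)<\infty.\tag{11}$$

Define the *size* of an edge by $w(y)=\min\{1,\ |b(y)|+\|y\|^2\}$. By (10), it is comparable to $\min\{1,\ |\phi(y)|+\|y\|^2\}$. In particular $w(y)\ge c\min\{1,\phi(y)\}$. By (11), measuring an edge from its other endpoint changes its size by at most a constant factor.

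**Lemma 6** *Fix $j$.*

*(a) If $\phi(z)<0$ for $z=\delta y_j$ or $z=-\delta y_j$, then $\phi(z/2)\le-c\delta^2w(y_j)$.*

*(b) Otherwise $u_j\ge2\phi(y_j/2)\ge c\,w(y_j)$. If also $\|y_j\|\le1$, then $|b(y_j)|\le\delta\|y_j\|^2$.*

*Proof* (a) Put $s=\|z\|$. If $s\le\frac14$, then (9) gives $-b(z)\ge\frac5{12}s^2$. By (10),

$$\phi(z/2)\le\tfrac12b(z)+\tfrac5{32}s^2\le\tfrac18b(z)\le-c\,w(z)\le-c\delta^2w(y_j).$$

If $s>\frac14$, then $\|z/2\|_{g+z/2}\ge\frac19$ by (11). Apply (9) at $g+z/2$ to the vectors $\pm z/2$ and add. This gives $\phi(z/2)\le-\psi(\frac19)$.

(b) The bound on $b(y_j)$ follows from (10) at $\pm\delta y_j$. Put $s=\|y_j\|$. Since $\phi(\delta y_j)\ge0$, the derivative of $F$ along $y_j$ at $g+\delta y_j$ is nonnegative. Using (9) at that point, together with (11),

$$\phi(y_j/2)\ge\psi\Bigl(\frac{(\frac12-\delta)s}{1+\delta s}\Bigr)\ge c\min\{1,s^2\}\ge c\,w(y_j).$$

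Finally, $u_j\ge2\phi(y_j/2)$ by convexity. □

Two consequences will be used when Move 1 fails. First, there is $c_3\in(0,\frac12]$ such that Move 3 is accepted and produces a gap satisfying

$$c_3\min\{1,u_d\}\le\phi(y_d/2)\le u_d/2.\tag{12}$$

Second, put $h_0=c_4\delta^4$ with $c_4$ small. If $u_j\le h_0$, then

$$\|y_j\|\le\delta^2,\qquad|b(y_j)|\le\delta\|y_j\|^2,\qquad u_j=\bigl(\tfrac12+O(\delta)\bigr)\|y_j\|^2.\tag{13}$$

**Lemma 7** *Suppose particle $i$ succeeds in Move 2 at $g+tz$. Then $w(tz)\ge c\min\{1,u_i\}$. If $u_i\le h_0$, then also $\phi(tz)\ge(1-C\eta)u_i$.*

*Proof* The first claim is immediate for $z=-y_i$. For $z=y_i-\delta y_j$, convexity and $\phi(0)=0$ give

$$u_i\le\tfrac12\phi(2z)+\delta u_j,$$

so $\phi(2z)\ge u_i$. For $z=y_i+\delta y_j$, the direction $-y_i$ has already failed. Thus $\phi(-t_1y_i)\ge u_i$, where $t_1=1+\delta^2$. The same argument, applied to $-t_1y_i=-t_1z+t_1\delta y_j$, gives $\phi(-2t_1z)\ge u_i$. In both cases $w(tz)\ge c\min\{1,u_i\}$.

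Now let $u_i\le h_0$ and $s=\|y_i\|$. By (13), $\|y_j\|\le(1+O(\delta))s$ for $j<i$. At the first trial value $t_0=1+3\delta$, (10) and (13) give

$$\phi(-t_0y_i)-u_i=3\delta s^2-2b(y_i)+O(\delta^2s^2),$$

$$\phi\bigl(t_0(y_i\pm\delta y_j)\bigr)-u_i=3\delta s^2\pm\delta\langle y_i,y_j\rangle+O(\delta^2s^2).$$

Both are positive for small $c_1$. So the accepted trial directly follows a rejected one in the same direction, at a parameter larger by at most $\eta$. By convexity, the slope of $t\mapsto\phi(tz)$ between them is at most $\phi(3z)-\phi(2z)\le Cu_i$. □

**Lemma 8** *Suppose Moves 1 and 2 fail, $u_d\le h_0$ and $u_1\ge c_3u_d$. Then the error $E$ of the worst personal best satisfies $E\le2u_d$.*

*Proof* By (13), all the $\|y_j\|$ are comparable to $s=\|y_d\|$. For $j<i$, the rejected trials at $t_1=1+\delta^2$ give

$$0\le\phi\bigl(t_1(y_i\pm\delta y_j)\bigr)-u_i=\pm\delta\langle y_i,y_j\rangle+O(\delta^2s^2).$$

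So the Gram matrix of the vectors $y_j/\|y_j\|$ has off-diagonal entries $O(\delta)$. For small $c_1$, its least eigenvalue is at least $\frac12$. The dual norm $\nu$ of $b$ therefore satisfies

$$\nu^2\le2\sum_j\frac{b(y_j)^2}{\|y_j\|^2}\le Cd\delta^2u_d\le u_d\le\tfrac14.$$

By (9), $F(g)-F^*\le\sup_{a\ge0}\bigl(\nu a-\psi(a)\bigr)=-\nu-\log(1-\nu)\le\nu^2$. Hence $E\le u_d+\nu^2\le2u_d$. □

*Proof of Theorem 3.* We count rounds that start with $E>\varepsilon$. Define

$$h=c_3\min\{E/2,h_0\},\qquad m=\min\{u_1,h\},$$

$$D=\log\frac hm,\qquad P=\sum_j\log\frac{\min\{u_j,h\}}m.$$

Both $D$ and $P$ are nonnegative, and initially $D\le H_0$ and $P\le dH_0$. Neither increases when a common nonnegative number is added to all gaps, or when $h$ is lowered. Since $h$ is nonincreasing, we may hold it fixed while examining a round.

Put $\mathcal L=1+\log(E_0/\varepsilon)+E_0/h_0$. Let $e$ be the error of a given personal best, or of $g$. Then $h\ge c\min\{\max\{e,\varepsilon\},h_0\}$. Considering separately the ranges $e>h_0$, $\varepsilon<e\le h_0$ and $e\le\varepsilon$ shows that, for $0<a\le1$,

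$$e\text{ falls by at least }ah\text{ in at most }C\mathcal L/a\text{ rounds.}\tag{14}$$

Let $N_k$ count the rounds that end with Move $k$ in a finite initial part of the run.

*Rounds ending with Move 2.* If $u_i\le h_0$, Lemma 7 shows that the leader is unchanged, $D$ rises by at most $C\eta$, and $P$ rises by at most $Cd\eta$. If $u_i>h_0$ and $\phi(tz)\ge h_0/2$, neither $D$ nor $P$ changes.

Call the remaining rounds of this kind *exceptional*. Each lowers a personal best by at least $h_0/2$, so their number satisfies

$$N_e\le2(d+1)E_0/h_0.$$

After an exceptional round, the leader is one of the endpoints of the edge from $g$ to $g+tz$. By Lemma 7 this edge has size at least $ch$. If the next round ends with Move 1, treat the two rounds as one block. In either case, Lemma 6 shows that the gap along this edge is then at least $c\delta^2h$.

The other $d-1$ gaps have increased by a common nonnegative amount, and the old gap $u_i$ exceeded $h$. So $D$ rises by at most $C\log(1/\delta)$, and $P$ by at most $d$ times that. We let the initial part of the run end at the end of a block, which affects the count by at most one round. The total increases of $D$ and $P$ from these rounds are then at most $J$ and $dJ$, where

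$$J=C\eta N_2+CN_e\log(1/\delta).$$

*Other rounds ending with Move 1.* By Lemma 6(a), $F(g)$ falls by at least $c\delta^2m$, and all gaps rise by the amount of this fall. If $m\ge h/2$, the round is counted by (14). Otherwise $D$ falls by at least $c\delta^2$.

*Rounds ending with Move 3.* The new gap is at least $m$. If $u_d\ge\min\{E/2,h_0\}$, this follows from (12). Otherwise Lemma 8 forces $u_1<c_3u_d$, and (12) again applies. Thus neither $D$ nor $P$ increases. If $u_d\ge h$, the worst particle improves by at least $h/2$, and the round is counted by (14). If $u_d<h$, then $P$ falls by at least $\log2$.

Combining the three cases,

$$N_1\le C\delta^{-2}(\mathcal L+H_0+J),\qquad N_3\le Cd\,(\mathcal L+H_0+J).\tag{15}$$

Moves 1, 2 and 3 multiply the volume of the simplex by at least $1-\delta$, $1+\delta^2$ and $\frac12$, respectively. The simplex stays inside $K_0$. Since $d\le1/\delta$,

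$$\tfrac12\delta^2N_2\le H_0+2\delta N_1+N_3\le C\delta^{-1}\bigl(\mathcal L+H_0+\eta N_2+N_e\log(1/\delta)\bigr).$$

Because $\eta=c_2\delta^3$, the term containing $N_2$ on the right can be absorbed when $c_2$ is small. Together with (15), this bounds the total number of rounds by

$$C\delta^{-3}\bigl(\mathcal L+H_0+N_e\log(1/\delta)\bigr).$$

The bound holds for every finite initial part of the run, so $E\le\varepsilon$ is reached. Each round uses $O(d^2\delta/\eta)=O(d^4)$ trials. Substituting $h_0=c_4\delta^4$ and $N_e=O(d^5E_0)$ gives the stated bound.

Finally, if $F$ is quadratic, then $aF$ is self-concordant for every $a>0$. Replacing $(F,\varepsilon)$ by $(aF,a\varepsilon)$ changes neither the run, nor $H_0$, nor $E_0/\varepsilon$. Letting $a\to0$ removes the last term. □
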